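# Dispersion of Multipath Fast Fading Channels and a Parity Law for Infinite Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the second order coding asymptotics of complex multipath channels whose taps fade independently of one another and from symbol to symbol, with channel state information (CSI) at the receiver. The taps have uniform phases and satisfy mild regularity conditions, met by Rayleigh and Nakagami taps of arbitrary positive powers. Under a power constraint, we obtain the dispersion at every SNR. For infinite constellations there is a dichotomy. If no Lyapunov exponent of the channel vanishes, the normal approximation holds, and its dispersion is the high SNR limit of the power constrained one. If an exponent vanishes, the second order term is a quantile of a non-Gaussian law. In that case the limits of large block length and large SNR do not commute, and the capacity approaches its asymptote only as $1/\ln \mathrm{SNR}$. For a symmetric delay profile, this happens exactly when the number of taps is even.

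## I. Introduction

A wireless signal usually reaches the receiver along several paths with different delays. If the path gains also vary in time, the channel matrix is a random band matrix, and no fixed transform splits it into parallel channels. We study the fast fading version of this model, with the gains known at the receiver.

Poltyrev [2] introduced infinite constellations (ICs) as a model of coding without a power constraint. The normalized log density (NLD) takes the place of the rate. For additive white Gaussian noise, Ingber, Zamir and Feder [3] showed that the best NLD at block length $n$ and error probability $\epsilon$ satisfies

$$\delta^*(n,\epsilon)=\delta^*-\sqrt{V/n}\,Q^{-1}(\epsilon)+o(1/\sqrt n).\tag{1}$$

Vituri and Feder [1] proved (1) for flat fast fading. They found that $V$ is the high SNR limit of the power constrained dispersion of [6], and interpreted the unconstrained model as the limit of the constrained one. Vituri [4] extended (1) to flat fading with memory and to MIMO channels. The power constrained dispersion of MIMO block fading is in [7]. All these channels have block diagonal matrices.

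For random band matrices, previous work concerns the mutual information. Narula [8] computed it for two Rayleigh taps. Levy, Somekh, Shamai and Zeitouni [9] found the high SNR offset for two diagonals. Levy, Zeitouni and Shamai related it to Lyapunov exponents [10] and proved a central limit theorem for it in Wyner's cellular model [11]. We know of no second order coding theorem for these channels.

In this paper we prove such theorems with and without a power constraint, and determine when the interpretation of [1] remains valid. It fails for a class of channels that we call *critical*, which includes every even number of equal Rayleigh taps. For two such taps, the power constrained dispersion tends to $1+\pi^2/9$. For ICs, however, (1) is false for every $V$. The second order law is that of

$$\sqrt{1+\pi^2/12}\;N+\frac{\pi}{\sqrt{12}}\,\chi_3,$$

where $N$ is standard normal and $\chi_3$ is an independent chi variable with three degrees of freedom.

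The main step expresses the log-determinant of the channel as a maximum over paths. A path switches between several random walks, one per tap, and pays $\ln\mathrm{SNR}$ for each downward switch. A channel is critical when two of the walks tie for the largest drift.

This mechanism has relatives in physics. The logarithmic behavior is Dyson's singularity [12], proved for nearest neighbor chains in [13]. An even-odd effect for coupled chains was derived by physical methods in [14]. The two-level path problem is that of the random field Ising chain [15], and the factor $1/3$ in Theorem 2 is the one in the limit theorem for truncated variation [16]. Our contributions are the reduction for any number of taps and the coding theorems.

Section II gives the definitions. Section III treats the power constrained channel, and Section IV proves the main result. Section V covers growing SNR and the cyclic prefix, and Section VI summarizes.

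## II. Basic Definitions

### A. Notation

Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a random variable, $\|X\|_p$ is its $L^p$ norm and $\operatorname{sd}X$ is its standard deviation. The letter $c$ denotes positive constants that may change between lines. They depend only on the tap laws, and in Appendix D also on the SNR and on the constant in (21).

### B. Channel Model

Fix $d\ge1$. The channel with $d+1$ taps is

$$Y_i=\sum_{l=0}^{d}H_{i-l,l}\,X_{i-l}+Z_i,\qquad i=1,\dots,n+d,$$

where $X_j=0$ for $j\notin\{1,\dots,n\}$ and $Z_i\sim CN(0,\sigma^2)$. All gains and noise samples are independent, and the law of $H_{j,l}$ depends only on $l$. In vector form, $\mathbf y=\mathbf H\mathbf x+\mathbf z$. The $(n+d)\times n$ matrix $\mathbf H$ has columns $\mathbf v_j=\sum_lH_{j,l}\mathbf e_{j+l}$, and only the receiver knows it.

**Definition 1** (Regular taps). The taps are *regular* if, for each $l$:

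- the phase of $H_{j,l}$ is uniform and independent of its modulus;
- the modulus has a density that is positive on $(0,\infty)$;
- $E|H_{j,l}|^4<\infty$ and $E|H_{j,l}|^{-\alpha}<\infty$ for some $\alpha\in(0,1)$.

Taps are assumed regular throughout. The profile is *symmetric* if taps $l$ and $d-l$ have the same law.

### C. Infinite Constellations

We use the definitions of [1]. An IC is a countable set $S\subset\mathbb C^n$. Let $\mathrm{Cb}(a)$ be the centered cube of side $a$. The density of $S$ is $\gamma=\limsup_{a\to\infty}|S\cap\mathrm{Cb}(a)|/a^{2n}$, and its NLD is $\delta=\frac1n\ln\gamma$.

Given $\mathbf H$, average the maximum likelihood error probability over $S\cap\mathrm{Cb}(a)$ and take the upper limit in $a$. The expectation of the result is $P_e(S)$. The supremum of the NLDs with $P_e(S)\le\epsilon$ is $\delta^*(n,\epsilon)$.

### D. Critical Channels

For $0\le k\le d$, consider the $n\times n$ minors of $\mathbf H$ obtained by deleting $k$ of the first $d$ rows and $d-k$ of the last $d$ rows. Let $W_k(n)$ be the logarithm of the sum of their squared moduli.

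**Lemma 1** (Growth of the minors).

1. There are constants $\Lambda_k$ such that the processes $(W_k(\lfloor nt\rfloor)-nt\Lambda_k)/\sqrt n$, $0\le t\le1$, converge jointly in law to a centered Brownian motion $(B_0,\dots,B_d)$. Denote its covariance matrix by $K$.
2. The sequence $\Lambda_0,\dots,\Lambda_d$ is strictly concave.
3. If $\Lambda_{k-1}=\Lambda_k$, then $B_k-B_{k-1}$ has positive variance.
4. For a symmetric profile, $\Lambda_k=\Lambda_{d-k}$ and $K_{kk}=K_{d-k,d-k}$.

*Proof.* See Appendix B. ∎

The differences $\Lambda_k-\Lambda_{k-1}$ are twice the Lyapunov exponents of the channel's transfer matrices. The maximum $\Lambda=\max_k\Lambda_k$ is attained at one index or at two adjacent indices.

**Definition 2** (Critical channel). The channel is *critical* if there are two maximizers. We label the lower one $-$ and the upper one $+$, and put

$$\tau^2=K_{--}-2K_{-+}+K_{++}>0.$$

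Otherwise the unique maximizer is labeled $*$.

By parts 2 and 4, **a channel with a symmetric profile is critical if and only if its number of taps is even.**

## III. Relation to the Power Constrained Model

Let $R^*(n,\epsilon,P)$ be the largest rate of a code with $\|\mathbf x\|^2\le nP\sigma^2$ for every codeword and average error probability at most $\epsilon$. Put

$$I_n=\ln\det(\mathbf I+P\mathbf H^\dagger\mathbf H),\qquad \mathbf G=(\mathbf I+P\mathbf H^\dagger\mathbf H)^{-1}.$$

**Theorem 1.** For regular taps and fixed $P>0$, the limits

$$C(P)=\lim\frac{E I_n}{n},\qquad V_H(P)=\lim\frac{\operatorname{Var}I_n}{n},\qquad g(P)=\lim\frac{E\operatorname{tr}\mathbf G}{n}$$

exist. For every $\epsilon\in(0,1)$,

$$R^*(n,\epsilon,P)=C(P)-\sqrt{\frac{V(P)}n}\,Q^{-1}(\epsilon)+o\Big(\frac1{\sqrt n}\Big),\qquad V(P)=V_H(P)+1-g(P)^2.$$

Here $g(P)$ is the normalized error of the linear MMSE equalizer.

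**Theorem 2.** Let the taps be regular and let $P\to\infty$. For a noncritical channel,

$$C(P)=\ln P+\Lambda+o(1/\ln P),\qquad V(P)\to1+K_{**}.$$

For a critical channel,

$$C(P)=\ln P+\Lambda+\frac{\tau^2+o(1)}{2\ln P},\qquad g(P)\sim\frac{\tau^2}{2\ln^2P},$$

$$V(P)\to1+\frac{K_{--}+K_{-+}+K_{++}}3.$$

The proofs are in Appendices D and E. We record two standard coding bounds (see [5]) for use there and in Section V.

Normalize $\sigma=1$ and write $\mathbf x=\sqrt P\mathbf u$. Let $p$ be the output density given $(\mathbf u,\mathbf H)$. Let $q$ be the $CN(0,\boldsymbol\Sigma)$ density, where $\boldsymbol\Sigma=\mathbf I+P\mathbf H\mathbf H^\dagger$. The information density is

$$\imath(\mathbf u)=\ln\frac pq=I_n+\mathbf y^\dagger\boldsymbol\Sigma^{-1}\mathbf y-\|\mathbf z\|^2.$$

For any $\tilde q(\mathbf y,\mathbf H)\ge0$ with $E\int\tilde q\,d\mathbf y\le1$, a code with $M$ words and error probability at most $\epsilon$ satisfies

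$$1-\epsilon\le\sup_{\|\mathbf u\|^2\le n}\Pr\{\ln(p/\tilde q)>\ln M-\ln n\}+1/n.\tag{2}$$

This holds because the decoding regions are disjoint.

Next, let $\mathbf u$ be $CN(0,\mathbf I)$ conditioned on $n-1\le\|\mathbf u\|^2\le n$. Its output density is at most $c\sqrt n\,q$. Random coding with threshold decoding therefore achieves

$$P_e\le\Pr\{\imath(\mathbf u)\le\ln M+\ln n\}+c/\sqrt n.\tag{3}$$

## IV. Main Result

**Theorem 3.** For regular taps and fixed $\epsilon\in(0,1)$,

$$\delta^*(n,\epsilon)=\delta^*+\frac{F^{-1}(\epsilon)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big),\qquad \delta^*=\Lambda-\ln(\pi e\sigma^2),$$

and lattices achieve this expansion.

1. For a noncritical channel, $F$ is the CDF of $N(0,1+K_{**})$. Thus (1) holds with $V=\lim_{P\to\infty}V(P)$.
2. For a critical channel, $F$ is the CDF of

$$\sqrt{V_0}\,N+\tau\big(\tfrac12+\kappa U\big)\chi_3,\tag{4}$$

where $N,U,\chi_3$ are independent, $U$ is uniform on $[-1,1]$, and

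$$V_0=1+\frac{K_{--}K_{++}-K_{-+}^2}{\tau^2},\qquad\kappa=\frac{K_{++}-K_{--}}{2\tau^2}.$$

This law is not normal.

**Corollary 1** (Parity law). For regular taps with a symmetric profile, (1) holds for all $\epsilon$ if and only if the number of taps is odd. For an even number, $F$ is the CDF of $\sqrt{V_0}N+\frac\tau2\chi_3$, and $F(0)<\frac12$.

*Proof.* Lemma 1 gives the parity criterion and $\kappa=0$. ∎

For two equal Rayleigh taps, $W_k(n)=\sum_j\ln|H_{j,k}|^2$ and $K=\frac{\pi^2}6\mathbf I$. This gives the values in the introduction and $F(0)\approx0.164$. For every $\epsilon>F(0)$, the best NLD exceeds Poltyrev's capacity by order $1/\sqrt n$. At a fixed SNR, the corresponding threshold is always $\frac12$.

### A. The Determinant as a Maximum over Paths

For $\theta\in(0,\infty]$ define

$$\Psi_\theta=\sup_{k(\cdot)}\Big\{\int_0^1dB_{k(t)}(t)-\theta\cdot\#\{\text{downward jumps of }k\}\Big\}.$$

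The supremum is over step functions with values in the set of maximizers of $\Lambda_k$. When $\theta=\infty$, downward jumps are forbidden. In the noncritical case $\Psi_\theta=B_*(1)$.

Let $F_\theta$ be the CDF of $N+\Psi_\theta$, with $N$ independent of $B$. It is continuous and strictly increasing.

**Lemma 2** (Path representation). Suppose $\ln P_n/\sqrt n\to\theta\in(0,\infty]$, where $P_n=\infty$ is allowed. Then

$$\frac{\ln\det(P_n^{-1}\mathbf I+\mathbf H^\dagger\mathbf H)-n\Lambda}{\sqrt n}\Rightarrow\Psi_\theta.$$

*Proof.* See Appendix C. ∎

Almost surely $\mathbf H$ has rank $n$, and the receiver may project $\mathbf y$ onto its range. Let $\mathbf z'$ be the projected noise, let $\phi(\mathbf z')=(\pi\sigma^2)^{-n}e^{-\|\mathbf z'\|^2/\sigma^2}$, and put

$$J=\ln\det(\mathbf H^\dagger\mathbf H)+\ln\phi(\mathbf z').$$

The variable $\|\mathbf z'\|^2/\sigma^2$ is independent of $\mathbf H$ and is distributed as a sum of $n$ standard exponentials. By Lemma 2, the CDF of $(J-n\delta^*)/\sqrt n$ tends to $F_\infty$.

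### B. Proof of Converse Part

Fix $\mathbf H$ and $t,r>0$. Sum, over $S\cap\mathrm{Cb}(a)$, the probabilities of decoding correctly with $\phi(\mathbf z')\le t$ and $\|\mathbf z'\|\le r$. The decoding regions are disjoint, so this sum is at most $t$ times the volume of the $r$-neighborhood of $\mathbf H\,\mathrm{Cb}(a)$ in the range of $\mathbf H$. That volume is $\det(\mathbf H^\dagger\mathbf H)a^{2n}(1+o(1))$.

Let $a\to\infty$ along a sequence attaining the density $\gamma$, and then let $r\to\infty$. Choose $t=\gamma/(n\det(\mathbf H^\dagger\mathbf H))$ and average over $\mathbf H$ to get

$$P_e(S)\ge\Pr\{J\le n\delta-\ln n\}-1/n.\tag{5}$$

### C. Proof of Direct Part

By Siegel's theorem [19], a Haar random lattice of density $\gamma$ has on average $\gamma\operatorname{Vol}(A)$ nonzero points in a Borel set $A$. An error requires a nonzero lattice point $\mathbf s$ with $\|\mathbf H\mathbf s-\mathbf z'\|\le\|\mathbf z'\|$.

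A ball of radius $\|\mathbf z'\|$ has volume at most $1/\phi(\mathbf z')$. The expected number of such points is therefore at most $e^{n\delta-J}$, and some lattice has

$$P_e\le\Pr\{J\le n\delta+\ln n\}+1/n.\tag{6}$$

Bounds (5) and (6) prove the expansion with $F=F_\infty$.

### D. The Limit Law

Only the critical case needs discussion. Put $D=B_+-B_-$ and write $(B_++B_-)/2=B'+\kappa D$. Then $B'$ is independent of $D$, with $\operatorname{Var}B'(1)=V_0-1$, and

$$\Psi_\infty=B_+(1)-\min D=B'(1)+\kappa D(1)+\tfrac12\big(D(1)-2\min D\big).$$

By [20], $\rho=D(1)-2\min D$ has the law of $\tau\chi_3$, and $D(1)$ is uniform on $[-\rho,\rho]$ given $\rho$. This proves (4).

If (4) were normal, Cramér's decomposition theorem would make $(\frac12+\kappa U)\chi_3$ normal. But the logarithm of its upper tail is asymptotic to $-x^2/(2(\frac12+|\kappa|)^2)$, whereas its lower tail vanishes or has a strictly faster Gaussian decay. ∎

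## V. Extension to Growing SNR and to the Cyclic Prefix

In a critical channel, the transition to the unconstrained behavior takes place when $\ln P$ is of order $\sqrt n$.

**Theorem 4.** For regular taps, $\epsilon\in(0,1)$ and finite $P_n$ with $\ln P_n/\sqrt n\to\theta\in(0,\infty]$,

$$R^*(n,\epsilon,P_n)=\ln P_n+\Lambda+F_\theta^{-1}(\epsilon)/\sqrt n+o(1/\sqrt n).$$

*Proof.* The function $f(\Gamma)=\ln\det(e^{-\Gamma}\mathbf I+\mathbf H^\dagger\mathbf H)$ is convex, with derivative $-\operatorname{tr}\mathbf G$ at $\Gamma=\ln P_n$. Hence $\operatorname{tr}\mathbf G\le2(f(\Gamma/2)-f(\Gamma))/\Gamma$, which is bounded in probability by Lemma 2.

Expanding the information density gives

$$\imath(\mathbf u)=I_n+\|\mathbf u\|^2-\|\mathbf z\|^2-\mathbf u^\dagger\mathbf G\mathbf u+\zeta+\mathbf z^\dagger\boldsymbol\Sigma^{-1}\mathbf z.$$

Given $(\mathbf u,\mathbf H)$, the cross term $\zeta$ is centered normal with variance at most $2\mathbf u^\dagger\mathbf G\mathbf u$. The last term has conditional mean $\operatorname{tr}\mathbf G+d$. Since $-a+\sqrt{2a}\,|N|\le N^2/2$, the sum of the last three terms is bounded above in probability, uniformly in $\mathbf u$.

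For the random input in (3), that sum is also bounded below in probability, because $E[\mathbf u^\dagger\mathbf G\mathbf u\mid\mathbf H]\le\operatorname{tr}\mathbf G$. Now apply Lemma 2, bound (2) with $\tilde q=q$, and bound (3). ∎

Replacing the zero guard interval by a cyclic prefix gives the $n\times n$ matrix $\mathbf H_c$ obtained by adding row $n+i$ of $\mathbf H$ to row $i$, for $1\le i\le d$.

**Theorem 5.** For regular taps and the matrix $\mathbf H_c$, the expansion in Theorem 3 is unchanged in the noncritical case. In the critical case it holds with $F$ the CDF of $N+\max\{B_-(1),B_+(1)\}$.

*Proof.* Bounds (5) and (6) hold for $\mathbf H_c$ as well. At the end of Appendix B we show that $\ln|\det\mathbf H_c|^2-\max_kW_k(n)$ is bounded in probability. Apply Lemma 1. ∎

Almost surely $\Psi_\infty>\max\{B_-(1),B_+(1)\}$. So in a critical channel without a power constraint, the format of just $d$ guard symbols is worth order $\sqrt n$ nats.

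## VI. Summary

We determined the second order asymptotics of multipath fast fading with regular taps, with and without a power constraint. To this order, the unconstrained model is the high SNR limit of the constrained one exactly when the channel is noncritical. For symmetric profiles, the parity of the number of taps decides the matter.

The constants $\Lambda_k$ and $K$ are explicit for two taps and are given as limits in general. Third order terms and taps correlated in time are not treated here.

## Appendix A. Two Auxiliary Lemmas

**Lemma 3** (Almost additivity). Let $X(s,t)$ be a square integrable function of the gains in columns $s+1,\dots,t$, the function depending only on $t-s$. Suppose

$$\|X(r,t)-X(r,s)-X(s,t)\|_2\le b\qquad(r<s<t).$$

Then there are $\mu$ and $v\ge0$ such that, for all $n$,

$$|EX(0,n)-n\mu|\le b,\qquad|\operatorname{sd}X(0,n)-\sqrt{nv}|\le4b.\tag{7}$$

Moreover, $(X(0,n)-n\mu)/\sqrt n\Rightarrow N(0,v)$.

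*Proof.* The first bound is Fekete's lemma applied to $EX(0,n)\pm b$.

Cut $(0,n]$ at the multiples of $m$. In round $i=0,1,\dots$, remove the cuts at odd multiples of $2^im$. This round has at most $n/(2^im)$ merges. They concern disjoint intervals, so their errors are independent. Hence $X(0,n)$ minus the sum over the original blocks has standard deviation at most $4b\sqrt{n/m}$.

Every limit point of $\operatorname{sd}X(0,n)/\sqrt n$ is therefore within $4b/\sqrt m$ of $\operatorname{sd}X(0,m)/\sqrt m$. This gives the second bound. For the limit law, apply the central limit theorem to the blocks and let $m\to\infty$. ∎

**Lemma 4** (Small values).

1. If $f$ is a multilinear form in $w$ columns whose largest coefficient has modulus one, then $E|f|^{-\alpha}\le c^w$.
2. Let $X$ be an integrable function of $n$ columns. Suppose that, in each column separately, $e^X$ is a nonnegative constant plus a positive semidefinite Hermitian form. Then $\|X-EX\|_4\le c\sqrt n$.

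*Proof.* For a uniform phase $\vartheta$, we have $E|re^{i\vartheta}+a|^{-\alpha}\le cr^{-\alpha}$ uniformly in $a$. This proves part 1 for $w=1$. Integrating one column at a time proves it in general.

For part 2, write $e^X=a+\mathbf v^\dagger\mathbf A\mathbf v$ as a function of one column. Let $\lambda$ be the top eigenvalue of $\mathbf A$ and $\mathbf b$ a corresponding unit eigenvector. Then

$$\min(1,|\mathbf b^\dagger\mathbf v|^2)\le e^X/(a+\lambda)\le1+\|\mathbf v\|^2.$$

Thus the Doob martingale of $X$ has differences bounded in $L^4$, and Burkholder's inequality applies. ∎

## Appendix B. Proof of the Growth of the Minors Lemma

**Transfer operators.** Minors are coefficients of exterior products of columns, and we compute them one step at a time. The state after step $j$ lies in the exterior algebra of $\operatorname{span}(\mathbf e_{j+1},\dots,\mathbf e_{j+d})\cong\mathbb C^d$. Step $j$ has two parts:

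- If column $j$ is kept, multiply the state on the left by $\mathbf v_j$.
- If row $j$ is kept, contract with $\mathbf e_j$. Otherwise set $\mathbf e_j=0$.

A step is *ordinary* if both are kept. Deleting only the row raises the degree by one, and deleting only the column lowers it by one. Every step has operator norm at most $1+\|\mathbf v_j\|$.

Let $\mathbf T_j$ be the companion matrix that replaces $\mathbf e_j$ by $\mathbf e_j-\mathbf v_j/H_{j,0}$ and fixes $\mathbf e_{j+1},\dots,\mathbf e_{j+d-1}$. This substitution does not change a product with $\mathbf v_j$. So an ordinary step acts in degree $k$ as $H_{j,0}\wedge^k\mathbf T_j$.

Let $\mathbf A_k(s,t)$ be the product of the ordinary steps $s+1,\dots,t$ in degree $k$, and put $S_k(s,t)=\ln\|\mathbf A_k(s,t)\|^2$. For $n\ge d$, the entries of $\mathbf A_k(0,n)$ are, up to sign, the minors of Section II-D. Hence $W_k(n)=S_k(0,n)$, which also defines $W_k$ for $n<d$.

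**Mixing.** The law of $\mathbf T_d\cdots\mathbf T_1$ has full support in $GL_d(\mathbb C)$. To see this, take a map $\mathbf T$ from $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_d)$ to $\operatorname{span}(\mathbf e_{d+1},\dots,\mathbf e_{2d})$ with all minors nonzero. No nonzero vector of the space $\{\mathbf T\mathbf a-\mathbf a\}$ has $d$ zero coordinates. This space therefore has a basis $\mathbf v_1,\dots,\mathbf v_d$ with $\mathbf v_j$ supported exactly on $\{j,\dots,j+d\}$. These columns produce $\mathbf T$, and the gains have full support.

Call a product $\mathbf X$ of consecutive steps, between two given degrees, *mixing* if $\mathbf b^\dagger\mathbf X\mathbf a$ is a nonzero polynomial in the gains for all $\mathbf a,\mathbf b\ne0$.

Since $\wedge^k\mathbb C^d$ is irreducible, $d$ ordinary steps are mixing. So is any nonzero step with $d$ ordinary steps on each side, and so is a product of mixing products. The raising and lowering steps are nonzero whenever both degrees lie in $[0,d]$.

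Consequently there is $w=w(d)$ such that any degrees $k,k'$ are joined by a mixing product of $w$ steps with exactly $(k-k')^+$ deleted columns. Fix one for each pair and call it a *junction*.

By compactness, the largest coefficient of $\mathbf b^\dagger\mathbf X\mathbf a$ is bounded below over unit vectors. Apply Lemma 4 with top singular vectors. If $\mathbf X$ is a junction or $d$ ordinary steps, and $\mathbf A,\mathbf A'$ are fixed nonzero matrices, we obtain

$$E\|\mathbf A'\mathbf X\mathbf A\|^{-\alpha}\le c\,(\|\mathbf A'\|\,\|\mathbf A\|)^{-\alpha}.\tag{8}$$

**Part 1.** The log norms of an ordinary step and of its inverse have exponential tails. We claim that

$$S_k(r,s)+S_k(s,t)-S_k(r,t)\tag{9}$$

has an exponential tail, uniformly in $r<s<t$. It is nonnegative by submultiplicativity. If $t-s\ge d$, apply (8) to the steps in $(s,s+d]$ and use $S_k(s,t)\le S_k(s,s+d)+S_k(s+d,t)$. If $t-s<d$, invert the last $t-s$ steps.

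Lemma 3 now applies to all linear combinations of the $S_k$. Together with the independence of disjoint intervals, it gives convergence of the finite dimensional laws. Lemma 4, (7) and (9) give

$$\|W_k(t)-W_k(s)-(t-s)\Lambda_k\|_4\le c\sqrt{t-s},$$

which proves tightness.

**Part 2.** Let $s_k$ denote the $k$-th largest singular value. Then

$$S_k(0,n)-S_{k-1}(0,n)=2\ln s_k(\mathbf T_n\cdots\mathbf T_1)+O(1).\tag{10}$$

We use the simplicity theorem of Guivarc'h–Raugi and Goldsheid–Margulis ([17], [18, Ch. 10]). Suppose that i.i.d. matrices satisfy $E\ln(\|\mathbf T\|+\|\mathbf T^{-1}\|)<\infty$, and that their support generates a Zariski dense subsemigroup of $GL_d(\mathbb C)$, viewed as a real group. Then the $d$ limits of $\frac1n\ln s_k(\mathbf T_n\cdots\mathbf T_1)$ are distinct.

Both hypotheses follow from what was shown above. Hence $\Lambda_k-\Lambda_{k-1}$ is strictly decreasing.

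**Part 3.** Let $\Delta=S_k-S_{k-1}$, and suppose that its drift and its variance both vanish. By (7), $E\Delta(s,t)^2\le c$ for all $s<t$.

Take $n=3dm$ and a large number $a$. For $0\le i<m$, let $\mathcal E_i$ be the event $|\Delta((3i+1)d,(3i+2)d)|\ge a$. These events are independent. By (10) and full support, they have a common probability $\pi_a>0$.

Condition on $\mathcal E_i$, and apply (8) and submultiplicativity to the $d$ steps on each side of this window. Then $\Delta(0,n)$ equals the window's value, plus $\Delta(0,3id)+\Delta(3(i+1)d,n)$, plus an error. All terms other than the window's value have second moments bounded independently of $a$. So, for large $a$,

$$\Pr\{|\Delta(0,n)|\ge a/2\mid\mathcal E_i\}\ge\tfrac12.$$

The variable $(m\pi_a)^{-1}\sum_i1_{\mathcal E_i}$ has mean one and variance at most $(m\pi_a)^{-1}$. Averaging over $i$ therefore gives

$$\Pr\{|\Delta(0,n)|\ge a/2\}\ge\tfrac12-(m\pi_a)^{-1/2}.$$

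For large $m$, this contradicts Chebyshev's bound $4c/a^2$.

**Part 4.** Reversing the order of the rows and of the columns preserves the law of $\mathbf H$ and exchanges $W_k(n)$ with $W_{d-k}(n)$. ∎

**The cyclic determinant.** Expand $\det\mathbf H_c$ linearly in its first $d$ rows. The result is a signed sum of the diagonal entries of all the $\mathbf A_k(0,n)$. Thus

$$\det\mathbf H_c=\sum_k\operatorname{tr}\big(\mathbf M_k\mathbf A_k(0,d)\big),$$

where $\mathbf M_k$ is $\mathbf A_k(d,n)$ with some rows negated.

The representations $\wedge^k$ are irreducible and pairwise inequivalent, so their matrix coefficients are linearly independent. The sum is therefore a multilinear form in the first $d$ columns, with largest coefficient comparable to $\max_k\|\mathbf M_k\|$. Lemma 4 and (9) give the claim used in Theorem 5.

## Appendix C. Proof of the Path Representation Lemma

Put $\Gamma=\ln P_n$. A *pattern* specifies which rows and columns are kept in steps $1,\dots,n$. Let $\nu$ be its number of deleted columns and $\boldsymbol\omega$ its final state, starting from the scalar $1$. By the Cauchy–Binet formula,

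$$e^{f}:=\det(P_n^{-1}\mathbf I+\mathbf H^\dagger\mathbf H)=\sum_{\text{patterns}}e^{-\Gamma\nu}\|\boldsymbol\omega\|^2.\tag{11}$$

When $\Gamma=\infty$, only $\nu=0$ contributes.

For a path $k(0)=0,k(1),\dots,k(n)$ in $\{0,\dots,d\}$, define

$$\operatorname{val}(k)=\sum_j\big[W_{k(j)}(j)-W_{k(j)}(j-1)\big],\qquad\operatorname{des}(k)=\sum_j(k(j-1)-k(j))^+,$$

and put $\Phi(\Gamma)=\max_k\{\operatorname{val}(k)-\Gamma\operatorname{des}(k)\}$. We first show that, with probability tending to one,

$$\Phi(\Gamma+c\ln n)-c\ln n\le f\le\Phi(\Gamma-c\ln n)+c\ln n.\tag{12}$$

By a union bound, we may assume that all errors (9), and the log norms of all ordinary steps and their inverses, are at most $c\ln n$. We may assume the same of all $\ln(1+\|\mathbf v_j\|)$.

**Upper bound.** A contributing pattern with $\nu$ deleted columns has at most $2\nu+d$ steps that are not ordinary. There are at most $(4n)^{2\nu+d}$ such patterns. The degrees of the states form a path with $\operatorname{des}(k)\le\nu$. Submultiplicativity gives

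$$\ln\|\boldsymbol\omega\|^2\le\operatorname{val}(k)+c(\nu+1)\ln n.$$

Summing (11) over $\nu$, and enlarging $c$, proves the upper bound.

**Lower bound.** Divide time into cells of length $w$, leaving a remainder at the end. Consider patterns that have junctions in $m$ cells and are ordinary elsewhere. Their final states have the form

$$\boldsymbol\omega=\mathbf M_m\mathbf X_m\cdots\mathbf M_1\mathbf X_1\mathbf M_0,$$

where the $\mathbf X_i$ are junctions and the $\mathbf M_i$ are products of ordinary steps. Applying (8) successively gives

$$E\Big(\prod_i\|\mathbf M_i\|\big/\|\boldsymbol\omega\|\Big)^\alpha\le c^m.$$

There are at most $((d+1)n)^m$ such patterns. By Markov's inequality and a union bound, with probability tending to one all of them, for all $m$, satisfy

$$\ln\|\boldsymbol\omega\|^2\ge\sum_i\ln\|\mathbf M_i\|^2-cm\ln n.\tag{13}$$

Now take any path $k$. In each cell where it jumps, put the junction from its entering level to its leaving level. This uses $m\le2\operatorname{des}(k)+d$ junctions and deletes at most $\operatorname{des}(k)$ columns. By (9) and (13),

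$$\ln\|\boldsymbol\omega\|^2\ge\operatorname{val}(k)-c(m+1)\ln n.$$

Keeping this one term of (11) proves the lower bound in (12).

**Passage to the limit.** Let $D_n\ge0$ be the largest increment of $W_k-W_{k'}$ over a subinterval of $[0,n]$, taken over all $k,k'$ with $\Lambda_k<\Lambda=\Lambda_{k'}$. These differences have negative drift, so Lemma 1 gives $D_n/\sqrt n\to0$ in probability.

Move each level of a path to the nearest maximizing level. This does not increase $\operatorname{des}(k)$, and it lowers $\operatorname{val}(k)$ by at most $(2\operatorname{des}(k)+d+1)D_n$. So (12) remains true when $k(1),\dots,k(n)$ are restricted to maximizing levels and $c\ln n$ is replaced by a quantity that is $o(\sqrt n)$ in probability. This settles the noncritical case.

With two levels, a path with $\nu$ downward jumps has at most $2\nu+2$ constant pieces. A uniform perturbation of size $\eta$ in the rescaled processes is thus absorbed by changing $\theta$ by $4\eta$ and the value by $4\eta$.

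The function $\theta\mapsto\Psi_\theta$ is convex, and it is finite by (14) below. It is therefore continuous. It is also constant once $\theta$ exceeds the range of $B_+-B_-$. Lemma 1 and the Skorokhod representation finish the proof. ∎

**The two-level functional.** Let $R=D+\ell^0-\ell^\theta$ be $D=B_+-B_-$ reflected in $[0,\theta]$, starting from $0$. The nondecreasing processes $\ell^0$ and $\ell^\theta$ grow only at the respective endpoints. Then

$$\ell^\theta(1)\le\Psi_\theta-B_-(1)\le\ell^\theta(1)+\theta.\tag{14}$$

For the upper bound, an interval spent at level $+$ gains at most $\theta$ plus the increment of $\ell^\theta$. Every such interval except possibly the last costs $\theta$.

For the lower bound, go up at the last zero of $R$ before each passage to $\theta$. Go down at the last visit to $\theta$ before the next zero, or before time $1$.

Itô's formula gives $R(1)^2=2\int R\,dD+\tau^2-2\theta\ell^\theta(1)$. With $r=R/\theta$, we obtain

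$$\Psi_\theta=\frac{\tau^2}{2\theta}+\int_0^1\big[(1-r)\,dB_-+r\,dB_+\big]+O(\theta),\tag{15}$$

where the remainder has a deterministic bound. As $\theta\to0$, the law of $r(t)$ tends to the uniform law on $[0,1]$ for each $t>0$. Hence

$$\theta\,E\Psi_\theta\to\frac{\tau^2}2,\qquad\operatorname{Var}\Psi_\theta\to\frac{K_{--}+K_{-+}+K_{++}}3.\tag{16}$$

## Appendix D. Proof of Theorem 1

### A. Preliminary Analysis

Deleting a row $\mathbf h$ changes the log-determinant by at most $\ln(1+P\|\mathbf h\|^2)$. It increases $\mathbf G$ by a matrix of rank at most one and norm at most one. Two adjacent groups of columns share only $d$ rows. So Lemma 3 applies to $\operatorname{tr}\mathbf G$, and it applies to $I_n$ with

$$b\le c\ln(2+P),\qquad c\text{ independent of }P.\tag{17}$$

Thus the three limits exist. Keeping only row $j$ gives $G_{jj}\le1-P|H_{j,0}|^2/(1+P\|\mathbf h\|^2)$, so $g<1$.

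Call the outputs $s+d+1,\dots,t$ the *inner channel* of the inputs $s+1,\dots,t$. Inner channels of disjoint intervals are independent.

For the full, inner and cyclic channels of a given length, the matrices $\mathbf G$ differ by at most $c$ in trace norm. For the cyclic channel, $EG_{jj}$ does not depend on $j$. Therefore, for both the full and the inner channel, $g_j=EG_{jj}$ satisfies

$$\sum_j|g_j-g|\le c.\tag{18}$$

Multiplying columns by arbitrary phases preserves the law of the channel. So $E\mathbf G$ is diagonal, and

$$E\,\imath(\mathbf u)=EI_n+\sum_j(1-g_j)(|u_j|^2-1).\tag{19}$$

We also need the effect on $\imath$ of adding one row $\mathbf h$, with noise $Z$, to a channel made of any set of other rows. Let $\hat{\mathbf u}$ be the linear MMSE estimate from those rows, and let $\mathbf G'$ be their matrix $\mathbf G$. The increment is

$$\ln a+\frac{|\sqrt P\,\mathbf h(\mathbf u-\hat{\mathbf u})+Z|^2}{a}-|Z|^2,\qquad a=1+P\mathbf h\mathbf G'\mathbf h^\dagger.$$

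Here $\mathbf u-\hat{\mathbf u}$ is independent of $(\mathbf h,Z)$. It equals $\mathbf G'\mathbf u$ plus conditionally Gaussian noise of covariance at most $\mathbf I$. Inserting independent uniform column phases gives

$$E|(\mathbf G'\mathbf u)_j|^4\le2E\Big(\sum_k|G'_{jk}|^2|u_k|^2\Big)^2\le2\max_k|u_k|^4.$$

Hence

$$E(\text{increment})^2\le c\big(1+\max_k|u_k|^4\big),\tag{20}$$

where the maximum is over the inputs of the channel in question.

### B. Normal Approximation for a Fixed Input

Consider deterministic inputs, one for each $n$, with

$$\sum_j|u_j|^5\le cn.\tag{21}$$

Call them *typical* if, for each $m>d$, the empirical law of their successive blocks of length $m$ tends weakly to $CN(0,\mathbf I_m)$.

**Lemma 5.** Under (21), $\operatorname{Var}\imath(\mathbf u)=O(n)$ and

$$E\,\imath(\mathbf u)=nC(P)+(1-g)(\|\mathbf u\|^2-n)+O(n^{2/5}).$$

If the inputs are also typical, then $(\imath-E\imath)/\sqrt n\Rightarrow N(0,V(P))$.

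*Proof.* The mean follows from (7), (18) and (19), since $\max|u_j|^2\le cn^{2/5}$.

Cut the input into blocks of length $m$, and let $\imath_b$ be the information density of the inner channel of block $b$. Merge the blocks as in Lemma 3. Each merge adds at most $d$ rows. By (20), (21) and Hölder's inequality, a round with $n'$ merges contributes variance at most $c(n')^{1/5}n^{4/5}$. The $2d$ boundary rows contribute at most $cn^{4/5}$. Summing standard deviations gives

$$\operatorname{sd}\Big(\imath-\sum_b\imath_b\Big)\le c\sqrt n\,m^{-1/10}.\tag{22}$$

The $\imath_b$ are independent. The inequality $\mathbf y^\dagger\boldsymbol\Sigma^{-1}\mathbf y\le2\|\mathbf u\|^2+2\|\mathbf z\|^2$ gives $E|\imath_b|^{5/2}\le c_m(1+\|\mathbf u_b\|^5)$. This proves the variance bound and Lyapunov's condition.

The variance of $\imath_b$ is a continuous function of $\mathbf u_b$ with at most quartic growth. For typical inputs, (21) therefore gives $\frac1n\sum_b\operatorname{Var}\imath_b\to V_m$, where $mV_m=E\operatorname{Var}(\imath_b\mid\mathbf u_b)$ for $\mathbf u_b\sim CN(0,\mathbf I_m)$.

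Let $I'_m$ be the log-determinant of an inner block. For Gaussian input, a singular value decomposition shows that, given the gains, $\imath_b$ has mean $I'_m$ and variance $2\operatorname{tr}(\mathbf I-\mathbf G)$. By (19) for the block, $\operatorname{Var}E(\imath_b\mid\mathbf u_b)=\sum_j(1-g_j)^2$. Thus

$$mV_m=\operatorname{Var}I'_m+\sum_{j=1}^m(1-g_j^2).$$

Since $I'_m-I_m$ is bounded in $L^2$, (18) gives $V_m\to V(P)$. Let $n\to\infty$ and then $m\to\infty$, using (22). ∎

### C. Direct Part

The random input in (3) can be realized as the first $n$ terms of one i.i.d. Gaussian sequence, multiplied by a factor tending to one. Almost surely it is typical and satisfies (21). Lemma 5 gives $(\imath-nC(P))/\sqrt n\Rightarrow N(0,V(P))$, and (3) proves achievability.

### D. Converse Part

We choose $\tilde q$ in (2) so that neither large entries nor atypical inputs help.

*Large entries.* Given $\|\mathbf u\|^2\le n$, round its entries to Gaussian integers. Assign level $r$ to the rounded entries with squared modulus in $[2^r,2^{r+1})$. Let $\mathbf b$ retain the rounded entries at those levels $r\ge r_0$ that occur more than $n8^{-r}$ times, and let it be zero elsewhere.

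For a large fixed $r_0$, the vector $\mathbf u'=\mathbf u-\mathbf b$ satisfies (21) and $\|\mathbf u'\|^2\le n-\|\mathbf b\|^2/4$. With $\eta=(1-g)/4$, Lemma 5 gives

$$E\,\imath(\mathbf u')+\eta\|\mathbf b\|^2\le nC(P)+O(n^{2/5}).\tag{23}$$

Level $r$ contains at most $c2^r$ Gaussian integers, and $\binom nj\le(e8^r)^j$ when $j>n8^{-r}$. So, for large $r_0$, the sum over all possible $\mathbf b$ satisfies

$$\sum_{\mathbf b}e^{-\eta\|\mathbf b\|^2}\le\prod_{r\ge r_0}\Big(1+\sum_{j\ge1}\big(c\,16^re^{-\eta2^r}\big)^j\Big)\le2.$$

*Atypical inputs.* For an inner block of length $m>d$, let $\boldsymbol\xi_b$ be its vector of column sums and $\bar Y_b$ the sum of its outputs. For $\mathbf a\in\mathbb C^m$ with rational coordinates, consider the average over complete blocks of

$$\exp\big(i\operatorname{Re}(\mathbf a^T\boldsymbol\xi_b+\bar Y_b)\big).$$

Enumerate these statistics so that the $j$-th has $m\le j+d$. Let $\mathcal E$ be the event that one of the first $\lfloor\ln n\rfloor$ statistics differs from its mean under $q$ by more than $n^{-1/8}$. By Hoeffding's inequality, $\mathcal E$ has probability at most $e^{-n^{2/3}}$ under $q$, for large $n$.

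Suppose that, along a sequence of inputs satisfying (21), $\Pr(\mathcal E)$ stays bounded away from one. We claim that these inputs are typical. The blocks are independent, so each statistic concentrates, and its mean must converge to the value under $q$.

The empirical block laws are tight. For a limit $\mu$, the limiting mean is a nonzero constant times

$$E\Big[e^{i\operatorname{Re}\mathbf a^T\boldsymbol\xi}\int e^{i\sqrt P\operatorname{Re}\boldsymbol\xi^T\mathbf u}\,d\mu(\mathbf u)\Big].$$

Since $\boldsymbol\xi$ has full support, these values determine the characteristic function of $\mu$. So $\mu=CN(0,\mathbf I_m)$, proving the claim.

*Conclusion.* Put $q'=q\,(1+e^{n^{2/3}}1_{\mathcal E})$ and

$$\tilde q(\mathbf y,\mathbf H)=\tfrac14\sum_{\mathbf b}e^{-\eta\|\mathbf b\|^2}q'(\mathbf y-\sqrt P\mathbf H\mathbf b,\mathbf H).$$

This function has total mass at most one. By (23),

$$\ln(p/\tilde q)\le nC(P)+\imath(\mathbf u')-E\,\imath(\mathbf u')-n^{2/3}1_{\mathcal E}+O(n^{2/5}),$$

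where $\mathcal E$ is evaluated on the output for $\mathbf u'$.

Suppose $\ln M\ge nC(P)+t\sqrt n$ for infinitely many $n$, and take inputs that nearly attain the supremum in (2). Along a subsequence, either $\Pr(\mathcal E)\to1$ or the vectors $\mathbf u'$ are typical.

In the first case the probability in (2) tends to zero, since $\operatorname{Var}\imath=O(n)$. In the second case its upper limit is at most $Q(t/\sqrt{V(P)})$. Thus $1-\epsilon\le Q(t/\sqrt{V(P)})$, that is, $t\le-\sqrt{V(P)}\,Q^{-1}(\epsilon)$. ∎

## Appendix E. Proof of Theorem 2

Fix $\theta>0$, and put $\Gamma=\ln P$ and $n=\lceil(\Gamma/\theta)^2\rceil$. As $P\to\infty$, Lemma 2 gives

$$(I_n-n\Gamma-n\Lambda)/\sqrt n\Rightarrow\Psi_\theta.$$

By Lemma 4, the centered fourth moments of these variables are bounded uniformly in $P$. Their means and variances therefore converge too. From (7) and (17),

$$\Gamma\big(C(P)-\Gamma-\Lambda\big)=\theta E\Psi_\theta+O(\theta^2)+o(1),$$

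$$\sqrt{V_H(P)}=\operatorname{sd}\Psi_\theta+O(\theta)+o(1).$$

Now let $\theta\to0$. Use $\Psi_\theta=B_*(1)$ in the noncritical case and (16) in the critical case. This gives the stated asymptotics of $C(P)$ and the limit of $V_H(P)$.

Finally, $\varphi(\Gamma)=C(e^\Gamma)-\Gamma-\Lambda$ is convex and has $-g(e^\Gamma)$ as a subgradient. Since $\varphi\to0$, we get $g\to0$, and the limits of $V(P)$ follow.

In the critical case $\varphi(\Gamma)\sim\tau^2/(2\Gamma)$. Compare the subgradient with the difference quotients between $\Gamma$ and $(1\pm\eta)\Gamma$, and let $\eta\to0$. This gives $g\sim\tau^2/(2\Gamma^2)$. ∎
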